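\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Q{{\cal Q}}
\def\HH{{\cal H}}
\def\EE{{\cal E}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\eps{\varepsilon}
\def\sgn{\mathop{\rm sgn}}
\def\KL{\mathop{\rm KL}}
\allowdisplaybreaks

\begin{document}

\title{The sharp relation between testing lossless feature selection and learning the Bayes decision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary classification, a subvector $X_S$ of the feature vector $X$ is lossless if it has the same Bayes error probability as $X$. We ask how much power a test of this hypothesis can have when its level is controlled under an arbitrary model $\Q$ for the distribution of $(X_S,Y)$. We prove that if a test detects an excess risk $\delta$ from $k$ samples, then some classification rule comes within $\delta^{1-o(1)}$ of the Bayes error, uniformly over $\Q$, from $k^2\delta^{1-o(1)}$ samples. Thus a separation rate $n^{-s}$ for testing forces the rate $n^{-s/(2-s)+o(1)}$ for learning. The exponent $s/(2-s)$ is optimal for every $0<s<1$. The only assumption on $\Q$ is the existence of a dominating measure. In particular, no smoothness, convexity or margin condition is needed, and the bounds do not depend on the dimension. As a consequence, every minimax lower bound for classification gives a lower bound for testing losslessness.
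\end{abstract}

\section{Introduction}

This paper is about the power of tests for lossless feature selection in classification.

Let $X=(X^{(1)},\dots,X^{(d)})$ be a random feature vector and $Y$ a $\pm1$-valued label. For a nonempty proper subset $S$ of $\{1,\dots,d\}$, put $X_S=(X^{(i)},i\in S)$. Write $L^*$ and $L^*(S)$ for the Bayes error probabilities based on $X$ and $X_S$. The selection is lossless if $L^*=L^*(S)$.

Gy\"orfi, Linder and Walk \cite{GLW} constructed a consistent nearest-neighbor test of this hypothesis with the dimension-free threshold $\log n/\sqrt n$. Under the null hypothesis they restrict only the distribution of $(X_S,Y)$, and under the alternative they need no smoothness at all. They observe that estimating a functional is usually easier than estimating the underlying function. They also ask how the power behaves when the hypotheses are separated by an excess risk $\delta$.

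Features are selected in order to make learning feasible. The basic question is therefore how much cheaper testing a selection can be than learning from it. Could some assumption on $(X_S,Y)$ make the test fast although the Bayes decision can only be learned slowly? We determine the largest possible gap, over all models at once. A test with separation rate $n^{-s}$ implies a classification rule with excess error $n^{-r+o(1)}$, where
\begin{equation}\label{law}
r=\frac{s}{2-s},
\end{equation}
and for each $0<s<1$ there is a model in which no larger $r$ is possible. For $\beta$-smooth signals in Gaussian noise, the classical testing and estimation exponents in squared $L_2$ distance, $4\beta/(4\beta+d)$ and $2\beta/(2\beta+d)$, also satisfy \eqref{law}; see Ingster and Suslina \cite{IS}. For lossless feature selection this relation turns out to be a bound that holds in every model.

Most earlier work concerns the related hypothesis of conditional independence. Shah and Peters \cite{SP} showed that it cannot be tested with uniform level without assumptions. Sutherland \cite{Su} ruled out pointwise consistent tests as well; see also Boeken et al.\ \cite{BSGM}. Optimal rates are known for particular models, for instance from Canonne et al.\ \cite{CDKS} and Neykov et al.\ \cite{NBW}.

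The closest general results are the reductions of learning to refutation by Vadhan \cite{Va} and by Kothari and Livni \cite{KL}. The latter start from a $k$-sample test that distinguishes pure noise from every labeling correlated with a concept class. They obtain a learner that uses $O(k^3/\eps^2)$ samples and has additional error $\eps$. Their reduction is computationally efficient, which ours is not. However, it boosts by relabeling the data, and this leads outside a general model. Square-root savings over learning were found for linear models by Kong and Valiant \cite{KV}. Quadratic gaps also occur when properties of the unlabeled distribution are to be certified, see Gollakota et al.\ \cite{GKK} and Dughmi and Pour \cite{DP}.

Our problem has two further difficulties. First, the test sees the discarded features, and these may disclose the Bayes decision, whereas the learner sees only $(X_S,Y)$. Second, the exponent in \eqref{law} depends on the exact power of $\delta$: a bound of order $k^2$ on the learner's sample size would give only $r=s/2$.

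Section~\ref{sec-main} states the comparison of sample sizes (Theorem~\ref{main}) and the lemma behind it (Lemma~\ref{step}). Section~\ref{sec-rates} translates it into rates and shows that it is sharp (Theorem~\ref{sharp}). The proofs are in Section~\ref{sec-proofs}.

\section{Testing and learning in classification}\label{sec-main}

Assume without loss of generality that $d\notin S$, and write
\[
U=X_S,\qquad V=\sgn X^{(d)},\qquad m(u)=\EXP[\,Y\mid U=u\,],
\]
with $\sgn 0=1$. A decision $g$ has error probability $L(g)=\PROB\{g(U)\ne Y\}$. A \emph{model} is any nonempty class $\Q$ of distributions of $(U,Y)$ that have densities with respect to a common $\sigma$-finite measure. Tests and rules may be randomized, and logarithms are natural.

The null hypothesis $\HH_0$ consists of the distributions of $(X,Y)$ such that
\[
L^*=L^*(S)\quad\text{and the distribution of $(U,Y)$ belongs to $\Q$.}
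\]
The alternative $\HH_1(\delta)$ consists of those for which $U$ is distributed as under some member of $\Q$ and
\begin{equation}\label{alt}
\PROB\{V\ne Y\}\le L^*(S)-\delta .
\end{equation}
In words, a single discarded feature, used directly as the decision, beats every decision based on $X_S$ by $\delta$. This is a small part of the separated alternative $L^*+\delta\le L^*(S)$. Our lower bounds for testing therefore hold for that alternative too.

Let $k(\delta)$ be the least integer $k\ge1/\delta$ for which some test, based on $k$ i.i.d.\ copies of $(X,Y)$, errs with probability at most $1/4$ throughout $\HH_0$ and $\HH_1(\delta)$. Let $n(\delta)$ be the least $n$ for which some rule $g_n$, based on $n$ i.i.d.\ copies of $(U,Y)$, satisfies
\[
\EXP L(g_n)-L^*(S)\le\delta\quad\text{throughout }\Q .
\]
Either quantity may be infinite.

\begin{theorem}\label{main}
\begin{itemize}
\item[\rm (a)] For each $0<\eta<1$ there is a $\delta_0>0$, depending only on $\eta$, such that for all $d$, $S$, $\Q$ and $0<\delta\le\delta_0$,
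\[
n(\delta^{1-\eta})\le \delta^{1-\eta}\,k(\delta)^2 .
\]
\item[\rm (b)] For all $d$, $S$, $\Q$ and $0<\delta<1$,
\[
k(\delta)\le n(\delta/32)+\lceil128/\delta^2\rceil .
\]
\end{itemize}
\end{theorem}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] Part (a) is the main result, and part (b) is the usual holdout argument. Together they show that losslessness is uniformly testable at every separation if and only if $\Q$ is uniformly learnable.
\item[(ii)] The proof of (a) needs the level to hold for only one null distribution per member of $\Q$. Under it, given $U$, with probability $|m(U)|$ one has $V=Y=\sgn m(U)$, and otherwise $V$ and $Y$ are independent random signs.
\item[(iii)] We do not know whether the factors $\delta^{-\eta}$ can be removed. The regression problem of \cite{GLW} is not treated here.
\end{itemize}

The proof of (a) is Bayesian. For a prior $\pi$ with finite support in $\Q$, let $e_n(\pi)$ be the least $\pi$-average of $\EXP L(g_n)-L^*(S)$ over all rules that use $n$ samples.

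\begin{lemma}\label{step}
Fix an integer $J\ge1$, and let $\delta$ be sufficiently small, depending only on $J$. Let $R$ be the least power of $2$ with $R^J\ge1/\delta$, and suppose that $k=k(\delta)<\infty$. If $e_0(\pi)\ge R\delta$, then
\[
e_{n_1}(\pi)\le(1-R^{-1/2})\,e_0(\pi),\qquad\text{where } n_1=\lceil36JR^5k^2\delta\rceil .
\]
\end{lemma}

The idea is to turn a null distribution into an alternative by redrawing a small part of the sample from a posterior distribution. To hide this change from the test, the posterior must be conditioned on side information that the learner does not have. Suppose that the current excess error $\eps$ comes from places where the signal has size $\tau$. Each nat of side information can then be replaced by about $1/(\eps\tau)$ labels. On the other hand, label noise masks the redrawing, so that about $k^2\delta\cdot\eps\tau$ nats suffice. The product is $k^2\delta$, whatever $\tau$ and $\eps$ are. Most of the work goes into finding a scale $\tau$ at which both statements hold.

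Several ingredients are borrowed. Conditioning in order to remove correlations goes back to Montanari \cite{Mo} and Raghavendra and Tan \cite{RT}. The comparison of channels through $\chi^2$-divergence and erasures follows Makur and Polyanskiy \cite{MP} and Polyanskiy and Wu \cite{PW}. Balancing errors against correct decisions is familiar from boosting \cite{Sc}.

\section{Rates of convergence}\label{sec-rates}

For $0<s\le1$, say that losslessness is \emph{testable at rate $n^{-s}$} over $\Q$ if $k(\delta)=O(\delta^{-1/s})$. In that case Theorem~\ref{main}(a) gives $n(\delta^{1-\eta})=O(\delta^{1-\eta-2/s})$ for every $\eta$, and we obtain the following.

\begin{corollary}\label{cor}
If losslessness is testable at rate $n^{-s}$ over $\Q$, then for every $r<s/(2-s)$,
\[
\inf_{g_n}\sup_{\Q}\big(\EXP L(g_n)-L^*(S)\big)=O(n^{-r}).
\]
Hence a minimax lower bound of order $n^{-r}$ for classification implies $s\le 2r/(1+r)$.
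\end{corollary}

For example, let $U$ be uniform on $[0,1]^{|S|}$, and let $m$ range over the $1$-Lipschitz functions with $|m|\le1/2$. These distributions satisfy the modified Lipschitz and residual variance conditions of \cite{GLW}. The minimax excess error is of order $n^{-1/(2+|S|)}$, see Yang \cite{Ya}, and so every test has
\[
s\le\frac{2}{3+|S|}.
\]
Thus the threshold of a test can be free of the dimension, but its uniform detection limit cannot.

The next theorem shows that the exponents in Theorem~\ref{main}(a) are best possible.

\begin{theorem}\label{sharp}
For every $\gamma>0$ there are a model $\Q$, with $U$ uniform on $[0,1]^{|S|}$, and constants $c_1,c_2>0$ such that for all small $\delta$,
\[
k(\delta)\le c_1\delta^{-1-1/(2\gamma)}\qquad\text{and}\qquad n(\delta)\ge c_2\delta^{-1-1/\gamma}.
\]
In particular, $n(\delta)\ge (c_2/c_1^2)\,\delta\,k(\delta)^2$.
\end{theorem}

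Here $s=2\gamma/(1+2\gamma)$ takes every value in $(0,1)$, and no rule converges faster than $n^{-\gamma/(1+\gamma)}=n^{-s/(2-s)}$.

\section{Proofs}\label{sec-proofs}

\subsection{Some information inequalities}

Fix a finitely supported prior $\pi$ and a test with $k=k(\delta)$ samples. The test is applied only to distributions in which $X^{(d)}=V$ and the other discarded features are zero.

Let $g_0$ be a decision attaining $e_0(\pi)$. We record $Y$ and $V$ after multiplying them by $g_0(U)$. This known bijection changes none of the error probabilities in the two hypotheses, so we may assume $g_0\equiv1$.

Let $\theta\sim\pi$ index the true distribution, and let $U$ be a new point drawn from it. Put
\[
a=\max(-m_\theta(U),0),\quad b=\max(m_\theta(U),0),\quad c=\frac{1-a-b}{2},\quad p=a+c .
\]
Given $(\theta,U)$, the label is $-1$ with probability $p$ and $+1$ with probability $b+c$. Moreover,
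\[
\eps:=e_0(\pi)=\EXP a\le1/2 .
\]

A \emph{state} $F$ consists of labeled samples that are i.i.d.\ given $\theta$, together with a finitely valued random variable $\xi$, the side information. The latter may depend on $\theta$, on the samples and on any other random variables. The state has \emph{cost} $(t,B)$ if it contains at most $t$ samples and the entropy of $\xi$ satisfies $H(\xi)\le B$. An \emph{extension of cost} $(t,B)$ adds at most $t$ fresh labeled samples and side information of entropy at most $B$. Here fresh means conditionally independent, given $\theta$, of everything drawn before. Costs add under extension. The point $U$ is always drawn last.

For a random variable $f$ write
\[
f_F=\EXP[\,f\mid F,U\,].
\]
By Jensen's inequality, the expectation of a convex function of such conditional means does not decrease when $F$ is extended. If $F$ consists of $n$ samples alone, then
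\begin{equation}\label{gain}
e_n(\pi)=\eps-\EXP(2p_F-1)^+ .
\end{equation}
We use the convention $0/0=0$ and the inequality $\KL(P\|P')\ge\sum_o(\sqrt{P_o}-\sqrt{P'_o})^2$ for the Kullback--Leibler divergence.

The first lemma exchanges side information for labels.

\begin{lemma}\label{remove}
Let $F=(F',\xi)$, where $F'$ is a state and $\xi$ is finitely valued, and let $T\ge1$ be an integer. There is a fresh sample $D$ of size less than $T$ such that $\Delta=(\sqrt{p_{F,D}}-\sqrt{p_{F',D}})^2$ satisfies $\EXP\Delta\le H(\xi)/T$. For $0<\tau\le1$, each of $p_{F,D}$ and $p_{F',D}$ is at most $(1+\tau)$ times the other plus $2\Delta/\tau$.
\end{lemma}

\begin{proof}
Let $D_t$ consist of the first $t$ of a sequence of fresh samples. By the chain rule,
\[
\sum_{t=0}^{T-1}I(\xi;Y_{t+1}\mid F',D_t,U_{t+1})\le I(\xi;D_T\mid F')\le H(\xi).
\]
Some term is at most $H(\xi)/T$, and it dominates $\EXP\Delta$ for $D=D_t$. The last assertion follows from $(x+y)^2\le(1+\tau)x^2+(1+1/\tau)y^2$.
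\end{proof}

Let $h$ be the binary entropy function, and define
\[
\Phi(F)=\sum_{x\in\{b,c\}}\EXP\Big[(a_F+x_F)\,h\Big(\frac{a_F}{a_F+x_F}\Big)\Big].
\]
Since $h(r)\le r\log(e/r)$, we have $0\le\Phi(F)\le2\eps\log(e/\eps)$.

\begin{lemma}\label{stable}
If $F$ extends $G$, then for $x\in\{b,c\}$,
\[
\EXP\,\frac{|x_Ga_F-a_Gx_F|}{a_G+x_G}\le2\sqrt{\eps\,(\Phi(G)-\Phi(F))}.
\]
\end{lemma}

\begin{proof}
Put $y=a_F+x_F$, $r=a_F/y$ and $r_0=a_G/(a_G+x_G)$. The left side equals $\EXP[\,y|r-r_0|\,]$. From $G$ to $F$, the term of $\Phi$ belonging to $x$ decreases by the expectation of $y$ times the divergence of Bernoulli$(r)$ from Bernoulli$(r_0)$. This is at least $\EXP[\,y(\sqrt r-\sqrt{r_0})^2]$. Also
\[
\EXP[\,y(\sqrt r+\sqrt{r_0})^2]\le2\EXP[yr]+2\EXP[yr_0]=4\eps .
\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the only place where the test is used. Let $\omega$ be a random element that includes $\theta$. A \emph{pair} $(\alpha,\beta)$ consists of two functions of $(\omega,U)$ with $0\le\alpha\le a$ and $0\le\beta\le b$. Set
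\[
z=\alpha+\beta,\qquad\rho=c+z .
\]
Given $\omega$, an \emph{annotated sample} for the pair is a fresh point together with one of five outcomes, whose probabilities at that point are
\[
\nu=(\nu_1,\dots,\nu_5)=(\alpha,\ a-\alpha,\ c,\ \beta,\ b-\beta+c).
\]
The first three outcomes carry the label $-1$ and the last two the label $+1$. So this is an ordinary labeled sample plus an annotation, which we take to be blank for outcomes $3$ and $5$. If $\EXP\beta\le\eps$, the annotation is nonblank with probability at most $2\eps$, and its entropy is at most
\begin{equation}\label{ent}
2\eps\log\frac{3e}{2\eps}.
\end{equation}
A \emph{block} consists of $18k$ annotated samples, independent given $\omega$.

Regard measures on the four values of $(V,Y)$ as vectors. Let $\mathbf 1$ be the all-one vector, and let $\mathbf 1_{-}$ and $\mathbf 1_{+}$ be the unit masses at $(-1,-1)$ and $(1,1)$. Define
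\[
P=\frac c2\mathbf 1+a\mathbf 1_{-}+b\mathbf 1_{+},\qquad
K=\frac c4\mathbf 1+\alpha\mathbf 1_{-}+\beta\mathbf 1_{+}\le P .
\]
If $P$ is used as the conditional distribution of $(V,Y)$ given $U$, then $(U,Y)$ has the distribution indexed by $\theta$. The conditional means of $Y\IND_{\{V=1\}}$ and $Y\IND_{\{V=-1\}}$ are $b$ and $-a$. Since $ab=0$, the resulting distribution is in $\HH_0$.

The measure $K$ has total mass $\rho$. Put
\[
\psi(K)=\sum_oK_o\log\frac{4K_o}{\sum_{o'}K_{o'}},\qquad\Psi(F)=\EXP\,\psi(K_F).
\]
The function $\psi$ is convex. Bounding the divergence by the $\chi^2$-divergence gives
\begin{equation}\label{chi}
0\le\psi(K_F)\le\frac{3z_F^2}{c_F+z_F}.
\end{equation}

\begin{lemma}\label{test}
Let $W$ be a state, let $W^+$ be $W$ together with a fresh block, and put
\[
A=\EXP\Big[\,\rho\,\frac{\min(\alpha_W,\beta_W)}{\rho_W}\;\Big|\;\omega,W\Big].
\]
For every $0<\lambda\le1$ and every event $\EE$ of positive probability that is determined by $W$,
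\[
\PROB\{\lambda A<\delta\mid\EE\}\ge\frac12-\sqrt{\frac{k\lambda\,(\Psi(W^+)-\Psi(W))}{\PROB\{\EE\}}}.
\]
\end{lemma}

\begin{proof}
A \emph{test sample} is a fresh triple $(U,V,Y)$ drawn according to $P$, together with a flag. The flagged outcomes have conditional measure $\lambda K$, and the unflagged ones have conditional measure $P-\lambda K$.

We first compare test samples with annotated samples. The eight outcome probabilities of a test sample form the vector $\Gamma\nu$ for a fixed matrix $\Gamma$ with column sums $1$. The only negative entry of $\Gamma$ is in the row of the unflagged outcome $(1,1)$, whose probability is
\[
(1-\lambda)\nu_4+\nu_5-\Big(\frac12+\frac\lambda4\Big)\nu_3 .
\]
Thus $\sum_o|\Gamma_{oi}|\le5/2$ for all $i$. On the convex set of probability vectors with $\nu_3\le\nu_5$ we also have $\sum_i|\Gamma_{oi}|\nu_i\le7(\Gamma\nu)_o$ for all $o$. On this set the Cauchy--Schwarz inequality gives, for every vector $y$,
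\[
\sum_o\frac{(\Gamma y)_o^2}{(\Gamma\nu)_o}\le7\sum_{o,i}|\Gamma_{oi}|\frac{y_i^2}{\nu_i}\le18\sum_i\frac{y_i^2}{\nu_i}.
\]
In view of the identity $\KL(\nu+y\|\nu)=\int_0^1(1-t)\sum_iy_i^2/(\nu_i+ty_i)\,dt$, it follows that $\KL(\Gamma\nu'\|\Gamma\nu)\le18\KL(\nu'\|\nu)$ on this set. The set contains all conditional means of the vector $\nu$.

Let $\Xi$ and $Z$ be any random elements drawn earlier, with $\Xi$ finitely valued. In the conditional mutual information about $\Xi$ given $Z$, the point of a sample contributes the same amount for both kinds of sample. The outcome contributes an expected divergence of the form just compared. Hence a test sample that is shown with probability $1/18$, and erased otherwise, carries no more information than an annotated sample. Since $Z$ is arbitrary, we may replace the samples of a block one at a time. A binomial$(18k,1/18)$ variable has median $k$, so at least $k$ samples are shown with probability at least $1/2$. Therefore
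\begin{equation}\label{dom}
I(\Xi;k\text{ test samples}\mid Z)\le2I(\Xi;\text{one block}\mid Z).
\end{equation}

Now take $k$ test samples, and independently redraw $(V,Y)$ in each flagged one from $K_W/\rho_W$, evaluated at its point. This is the conditional distribution of a flagged outcome given $W$ and the point. Let $\Xi_l$ be the $l$th outcome if it is flagged and a constant otherwise. Let $Z_l$ consist of $W$, the $l$th point and its flag. Let $Z$ consist of $W$, all points and flags, and all unflagged outcomes. Jointly with $W$, the divergence of the original sample from the redrawn one is
\begin{align*}
\sum_{l=1}^kH(\Xi_l\mid Z_l)-H(\Xi_1,\dots,\Xi_k\mid Z)
&\le\sum_{l=1}^kI(\Xi_l;\text{the other test samples}\mid Z_l)\\
&\le2k\lambda\,(\Psi(W^+)-\Psi(W)).
\end{align*}
The last step uses \eqref{dom} and $H(\Xi_l\mid Z_l)=\lambda\,\EXP[\rho]\log4-\lambda\Psi(W)$, together with the same identity for $W^+$. Conditioning on $\EE$ multiplies this bound by at most $1/\PROB\{\EE\}$. By Pinsker's inequality, the conditional total variation distance is at most the square root in the statement, which we denote by $t$.

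Given $\EE$, the test accepts the original sample, with the flags removed, with probability at least $3/4$. So it accepts the redrawn sample with probability at least $3/4-t$.

Given $(\omega,W)$, the redrawn sample is i.i.d., the distribution of its points is unchanged, and $(V,Y)$ has conditional distribution
\[
P-\lambda K+\lambda\rho\frac{K_W}{\rho_W}=\frac{\tilde c}2\mathbf 1+\tilde a\mathbf 1_-+\tilde b\mathbf 1_+,
\]
where $\tilde a\ge\lambda\rho\alpha_W/\rho_W$ and $\tilde b\ge\lambda\rho\beta_W/\rho_W$. Under this distribution $V$ errs with conditional probability $\tilde c$. The best decision based on $U$ errs with conditional probability $\tilde c+\min(\tilde a,\tilde b)$. Thus \eqref{alt} holds whenever $\lambda A\ge\delta$. The acceptance probability is therefore at most $1/4+\PROB\{\lambda A<\delta\mid\EE\}$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

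\begin{proof}[Proof of Lemma~\ref{step}]
Put $\ell=\log(1/\delta)$. Let $N$ be the power of $2$ in $[Rk\delta,2Rk\delta)$, and set $M=18kN$ and $T=R^3M$. For $0\le j\le J$ define
\[
\tau_j=R^{j-J},\qquad\eps_j=\frac{\eps}{2\ell^{2j}},\qquad B_j=R^2\tau_jM\eps,\qquad N_j=\max(1,\tau_jN).
\]
Note that $JRT\le n_1$, that $N_j$ divides $N_{j+1}$, and that
\begin{equation}\label{price}
\frac{B_j}{\tau_jT}=\frac\eps R .
\end{equation}
Since $R\ge\delta^{-1/J}$, every fixed power of $\ell$ is $o(\sqrt R)$ as $\delta\to0$. We use this without further comment. All the resulting conditions on $\delta$ depend only on $J$.

\medskip
\noindent\emph{Step 1: choice of the scale.}
Call $j$ attained if some state $F$ of cost $(jRT,B_j)$ satisfies
\[
\EXP(a_F-\tau_jp_F)^+\ge\eps_j .
\]
The empty state attains $0$, because $\tau_0\le\delta\le\eps/2$. The index $J$ is not attained, because $a\le p$. Let $i<J$ be the largest attained index.

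Start from a state attaining $i$. As long as some extension of cost $(3T,B_i/\sqrt R)$ lowers $\Phi$ by more than $\eps_{i+1}^2/(4\eps)$, pass to that extension. Since $\Phi\le2\eps\ell$, this happens at most $32\ell^{4J+1}\le\sqrt R$ times. We arrive at a state $G$ of cost $(iRT+3T\sqrt R,\,2B_i)$ with the following properties.
\begin{itemize}
\item[(P1)] $\EXP(a_G-\tau_ip_G)^+\ge\eps_i$, by Jensen's inequality.
\item[(P2)] If $i<j\le J$ and $F$ extends $G$ at cost $(3T,B_j/\sqrt R)$, then
\[
\EXP(a_F-\tau_jp_F)^+\le\eps_{i+1}.
\]
Indeed, $F$ has cost $(jRT,B_j)$, and $j$ is not attained.
\item[(P3)] If $F$ extends $G$ at cost $(3T,B_i/\sqrt R)$, then by Lemma~\ref{stable},
\[
\EXP\,\frac{|x_Ga_F-a_Gx_F|}{a_G+x_G}\le\eps_{i+1}\qquad\text{for }x\in\{b,c\}.
\]
\end{itemize}
Define a balanced pair by
\[
w=\frac{a_G}{a_G+b_G},\qquad\alpha^\circ=(1-w)a,\qquad\beta^\circ=wb,
\]
and put
\[
v=\alpha^\circ_G=\beta^\circ_G=\frac{a_Gb_G}{a_G+b_G},\qquad\sigma=\EXP v\le\eps .
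\]
For $x=b$, property (P3) says that $\EXP|\alpha^\circ_F-\beta^\circ_F|\le\eps_{i+1}$. The quantities $z$ and $\rho$ of this pair are
\begin{equation}\label{zrho}
z^\circ=a+w(1-2p),\qquad\rho^\circ=(1-w)p+w(1-p).
\end{equation}

\medskip
\noindent\emph{Step 2: it suffices to prove that $\sigma\le\eps_i/4$.}
Assume this bound. Since $a-b=2p-1$ and $\min(a_G,b_G)\le2v$, we have
\[
(a_G-\tau_ip_G)^+\le2v+\big((2-\tau_i)p_G-1\big)^+ .
\]
By (P1), the last term has expectation at least $\eps_i/2$.

Let $G'$ consist of the labeled samples in $G$. Apply Lemma~\ref{remove} to $G$ and $G'$, with $\tau=\tau_i/2$. It gives
\[
(2-\tau_i)p_{G,D}-1\le2p_{G',D}-1+8\Delta/\tau_i,\qquad \EXP\Delta\le2B_i/T .
\]
By Jensen's inequality and \eqref{price},
\[
\EXP(2p_{G',D}-1)^+\ge\frac{\eps_i}2-\frac{16\eps}R\ge\frac{\eps}{\sqrt R}.
\]
The state $(G',D)$ consists of at most $JRT\le n_1$ labeled samples. Hence \eqref{gain} proves the lemma.

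\medskip
\noindent\emph{Step 3: the balanced pair has little mass at larger scales.}
We show that if $i<j<J$ and $F$ extends $G$ at cost $(2T,B_j/\sqrt R)$, then
\begin{equation}\label{tail}
\EXP(z^\circ_F-8\tau_jc_F)^+\le5\eps_{i+1}.
\end{equation}
Write $\tau=\tau_j\le1/8$, and let $F'$ be $F$ without the side information that was added to $G$. Append the sample $D$ of Lemma~\ref{remove} to both $F$ and $F'$, keeping their names. This does not decrease the left side of \eqref{tail}.

We use, in turn, \eqref{zrho} with $c=p-a$, then Lemma~\ref{remove} with $(w+\tau)(1+\tau)\le w+3\tau$, and finally $w(1-2p)\le\beta^\circ$ and $\alpha^\circ\le a$. This yields
\begin{align*}
z^\circ_F-8\tau c_F
&\le2(a_F-\tau p_F)+w-2(w+3\tau)p_F\\
&\le2(a_F-\tau p_F)+w(1-2p_{F'})-2\tau p_{F'}+8\Delta/\tau\\
&\le2(a_F-\tau p_F)+(a_{F'}-\tau p_{F'})+|\beta^\circ_{F'}-\alpha^\circ_{F'}|+8\Delta/\tau .
\end{align*}
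Property (P2) applies to both $F$ and $F'$, and (P3) applies to $F'$. Together with \eqref{price} they bound the expected positive part by $4\eps_{i+1}+8\eps/R$. This proves \eqref{tail}.

\medskip
\noindent\emph{Step 4: truncation.}
Even a small mass at large scales can dominate $\Psi$, so we remove it. To do this we use auxiliary blocks that are not included in any later state and hence do not add to its cost.

Let $G^+$ be $G$ together with $T$ fresh labeled samples, which will be needed in Step 5. Start with $\omega=(\theta,G^+)$. Consider any pair with $\alpha\le\alpha^\circ$ and $\beta\le\beta^\circ$. By \eqref{ent}, each annotation has entropy at most $2\eps\ell$. If $q<N_{j+1}$ is a nonnegative integer, then $q$ blocks contain at most $\tau_{j+1}M$ samples. Therefore
\begin{equation}\label{cost}
(G^+,q\text{ blocks})\text{ extends $G$ at cost }(2T,B_j/\sqrt R)\quad\text{if }q<N_{j+1}.
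\end{equation}

We construct decreasing pairs $(\alpha^j,\beta^j)$ for $j=J,J-1,\dots,i+1$. Let $\Psi_j(q)$ be the value of $\Psi$ for the $j$th pair, at the state formed by $G^+$ and $q$ fresh blocks for that pair. The pairs will satisfy
\begin{equation}\label{flat}
\Psi_j(N_j)\le96(J-j+1)\frac{\eps N_j}{N},\qquad\EXP[z^\circ-z^j]\le10(J-j)\eps_{i+1}.
\end{equation}
For $j=J$ take the balanced pair. Then \eqref{chi} gives $\Psi_J\le3\EXP z^\circ\le6\eps$, so \eqref{flat} holds.

Suppose that the pair with index $j+1$ has been constructed, where $j>i$. The function $\Psi_{j+1}$ is nonnegative and nondecreasing. Hence some multiple $q$ of $N_j$, with $0\le q<N_{j+1}$, satisfies
\[
\Psi_{j+1}(q+N_j)-\Psi_{j+1}(q)\le96(J-j)\frac{\eps N_j}N .
\]
Let $F$ be $G^+$ together with $q$ blocks for this pair. Append $F$ to $\omega$, and put
\[
\phi=\IND_{\{z^{j+1}_F\le16\tau_jc_F\}},\qquad(\alpha^j,\beta^j)=\phi\cdot(\alpha^{j+1},\beta^{j+1}).
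\]
By \eqref{tail} and \eqref{cost}, the mass removed is
\[
\EXP[(1-\phi)z_F^{j+1}]\le2\EXP(z^\circ_F-8\tau_jc_F)^+\le10\eps_{i+1}.
\]

Let $F^+$ be $F$ together with $N_j$ further blocks for the old pair. At the points where $\phi=0$, merge outcome $1$ into outcome $2$ and outcome $4$ into outcome $5$. This turns the further blocks into fresh blocks for the new pair. So the state in the definition of $\Psi_j(N_j)$ can be realized as a function of $F^+$.

Now $\phi$ is determined by $(F,U)$. Where $\phi=0$, the vector $K^j_{F^+}$ is a multiple of $\mathbf 1$, and $\psi$ vanishes on it. Using the convexity of $\psi$ twice, we get
\begin{align*}
\Psi_j(N_j)&\le\EXP[\,\phi\,\psi(K^{j+1}_{F^+})\,]\\
&\le\EXP[\,\phi\,\psi(K^{j+1}_F)\,]+\Psi_{j+1}(q+N_j)-\Psi_{j+1}(q).
\end{align*}
By \eqref{chi}, the first term on the last line is at most $48\tau_j\EXP z^\circ\le96\eps N_j/N$. This completes the induction.

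From now on $(\alpha,\beta)$ denotes the pair with index $i+1$. By \eqref{flat} there is a $q<N_{i+1}$ such that the state $W=(G^+,q\text{ blocks})$ satisfies
\begin{equation}\label{final}
\Psi(W^+)-\Psi(W)\le\frac{96J\eps}N,\qquad\EXP[z^\circ-z]\le10J\eps_{i+1}.
\end{equation}
By \eqref{cost}, property (P3) applies to $W$.

\medskip
\noindent\emph{Step 5: applying the test.}
Suppose that $\sigma>\eps_i/4$. We derive a contradiction to Lemma~\ref{test}. Put
\[
\kappa=\frac{v}{c_G+2v},\qquad A^\circ=\EXP[\,\kappa\rho^\circ\mid\theta,G\,],
\]
so that $\EXP A^\circ=\sigma$. By \eqref{zrho}, $A^\circ$ is the conditional mean of the following $[0,1]$-valued function of a labeled sample:
\[
\kappa\,\big((1-w)\IND_{\{Y=-1\}}+w\IND_{\{Y=1\}}\big).
\]
Let $\widehat A$ be the average of this function over the $T$ samples added in $G^+$. Then $\widehat A$ is determined by $W$, and $\EXP\widehat A=\sigma$. Since $T\ge R^4k^2\delta\ge R^4/\eps$,
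\begin{equation}\label{hat}
\EXP|\widehat A-A^\circ|\le\sqrt{\sigma/T}\le\eps/R^2 .
\end{equation}

Next we compare $A^\circ$ with the variable $A$ of Lemma~\ref{test}. Where $v>0$,
\[
\kappa\rho^\circ_W-\alpha^\circ_W=\kappa(\beta^\circ_W-\alpha^\circ_W)+\frac{v(a_G+c_G)}{a_G(c_G+2v)}\cdot\frac{a_Gc_W-c_Ga_W}{a_G+c_G}.
\]
The first fraction is at most $1$, because $v\le a_G$. Where $v=0$, the left side vanishes almost surely. Thus (P3) gives $\EXP|\kappa\rho^\circ_W-\alpha^\circ_W|\le2\eps_{i+1}$. Moreover, $\rho\le\rho^\circ$ and
\[
\min(\alpha_W,\beta_W)\ge\alpha^\circ_W-|\alpha^\circ_W-\beta^\circ_W|-(z^\circ_W-z_W).
\]
It follows that
\begin{align*}
\EXP(A^\circ-A)^+&\le\EXP[\,\kappa(\rho^\circ-\rho)\,]+\EXP\big(\kappa\rho_W-\min(\alpha_W,\beta_W)\big)^+\\
&\le2\EXP[z^\circ-z]+3\eps_{i+1}.
\end{align*}
With \eqref{final} and \eqref{hat} we obtain
\begin{equation}\label{close}
\EXP(\widehat A-A)^+\le24J\eps_{i+1}.
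\end{equation}

We have $\sigma>\eps_i/4\ge4\delta$ and $\int_{\sigma/2}^1\PROB\{\widehat A\ge\zeta\}\,d\zeta\ge\sigma/2$. Since $\log(2/\sigma)<\ell$, there is a $\zeta\ge\sigma/2$ such that the event $\EE=\{\widehat A\ge\zeta\}$ satisfies
\[
\zeta\,\PROB\{\EE\}\ge\frac{\sigma}{2\ell}\ge\frac{\eps_i}{8\ell}.
\]
Take $\lambda=2\delta/\zeta\le1$. By \eqref{close} and Markov's inequality,
\[
\PROB\{\lambda A<\delta\mid\EE\}=\PROB\{A<\zeta/2\mid\EE\}\le\frac{48J\eps_{i+1}}{\zeta\,\PROB\{\EE\}}\le\frac{384J}{\ell}.
\]
By \eqref{final} and $N\ge Rk\delta$,
\[
\frac{k\lambda\,(\Psi(W^+)-\Psi(W))}{\PROB\{\EE\}}\le\frac{192J\eps}{R\,\zeta\,\PROB\{\EE\}}\le\frac{3072J\ell^{2J+1}}{R}.
\]
Both bounds tend to $0$ as $\delta\to0$, which contradicts Lemma~\ref{test}. Hence $\sigma\le\eps_i/4$, and Step 2 finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We may assume $k=k(\delta)<\infty$. Take $J=\lceil7/\eta\rceil$. Lemma~\ref{step} and the trivial bound $e_{n_1}\le e_0$ give, for every finitely supported prior,
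\[
e_{n_1}(\pi)-R\delta\le(1-R^{-1/2})\,(e_0(\pi)-R\delta).
\]
Apply this to the posterior distribution after $n$ samples and take expectations. The same inequality then holds with $e_{n+n_1}(\pi)$ and $e_n(\pi)$ in place of $e_{n_1}(\pi)$ and $e_0(\pi)$. Thus for $n=n_1\lceil\sqrt R\log(1/\delta)\rceil$ and all small $\delta$,
\[
e_n(\pi)\le R\delta+\delta\le\delta^{1-\eta},\qquad n\le R^6k^2\delta\le\delta^{1-\eta}k^2 .
\]
Here we used $R<2\delta^{-\eta/7}$.

It remains to find one rule for all of $\Q$. Identify a randomized rule with the conditional mean of its decision, which is a $[-1,1]$-valued function of the data and the new point. With respect to the product of the dominating measures, these functions form the unit ball of $L_\infty$. This ball is convex and weak-$*$ compact. The average excess error is affine and weak-$*$ continuous in the rule, and it is affine in the finitely supported prior. By the minimax theorem \cite{Fa}, the minimum over rules and the supremum over priors can be interchanged. So some rule has excess error at most $\delta^{1-\eta}$ throughout $\Q$.
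\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Assume that $n=n(\delta/32)$ is finite, and train the corresponding rule $g_n$. Average $\IND_{\{g_n(U)\ne Y\}}-\IND_{\{V\ne Y\}}$ over $\lceil128/\delta^2\rceil$ further samples, and reject if the average exceeds $\delta/2$.

By Chebyshev's inequality, the average is within $\delta/4$ of its conditional mean with probability at least $7/8$. Under $\HH_1(\delta)$ this mean is at least $\delta$. Under $\HH_0$ it is at most $L(g_n)-L^*(S)$, which exceeds $\delta/4$ with probability at most $1/8$ by Markov's inequality. So both error probabilities are at most $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}

\begin{proof}
Partition the unit cube into cells $C_1,C_2,\dots$ of volumes $v_i=i^{-\gamma}-(i+1)^{-\gamma}$. Let $\Q$ consist of the distributions in which $U$ is uniform and $Y$ is constant on each cell.

For the bound on learning, give the cells independent random signs. On a cell that contains no sample point, every rule errs with probability $1/2$. For $i\ge i_n=\lceil(2\gamma n)^{1/(1+\gamma)}\rceil$ we have $v_i\le\gamma i^{-1-\gamma}\le1/(2n)$. The average excess error is therefore at least
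\[
\frac12\sum_{i\ge i_n}v_i(1-v_i)^n\ge\frac14\,i_n^{-\gamma},
\]
which gives the bound on $n(\delta)$.

For the bound on testing, put $I=\lceil\delta^{-1/\gamma}\rceil$ and $k=\lceil32\sqrt I/\delta\rceil$. Reject if some cell contains sample points with both labels. This never happens under $\HH_0$.

Under $\HH_1(\delta)$, let $q_i=\min_{y}\PROB\{U\in C_i,Y=y\}$. Then $\sum_iq_i\ge L^*(S)\ge\delta$, and the cells with $i>I$ contribute at most $\delta/2$ to this sum. With $x_i=kq_i/2$ we thus have
\[
x:=\sum_{i\le I}x_i\ge8\sqrt I .
\]
Suppose first that the sample size is Poisson with mean $k/2$. The counts for the different cells and labels are then independent. The probability that $C_i$ does not contain both labels is at most
\[
1-(1-e^{-x_i})^2\le(1+x_i)e^{-x_i}\le\exp\Big(-\frac{x_i^2}{2(1+x_i)}\Big).
\]
By the Cauchy--Schwarz inequality, $\sum_{i\le I}x_i^2/(1+x_i)\ge x^2/(I+x)\ge4$. So the test accepts with probability at most $e^{-2}$. The Poisson sample size exceeds $k$ with probability at most $2/k\le1/16$. With $k$ samples the Type II error is therefore at most $e^{-2}+1/16<1/4$, and $k(\delta)\le k$.
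\end{proof}

\begin{thebibliography}{99}

\bibitem{BSGM} P.~Boeken, E.~Skapinakis, K.~Genin and J.~M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

\bibitem{CDKS} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane and A.~Stewart. Testing conditional independence of discrete distributions. In \emph{Proc.\ STOC}, 2018.

\bibitem{DP} S.~Dughmi and A.~F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

\bibitem{Fa} K.~Fan. Minimax theorems. \emph{Proc.\ Nat.\ Acad.\ Sci.\ USA}, 39:42--47, 1953.

\bibitem{GKK} A.~Gollakota, A.~R. Klivans and P.~K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{Proc.\ STOC}, 2023.

\bibitem{GLW} L.~Gy\"orfi, T.~Linder and H.~Walk. Distribution-free tests for lossless feature selection in classification and regression. arXiv preprint, November 2023.

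\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{Proc.\ NeurIPS}, 2018.

\bibitem{KL} P.~K. Kothari and R.~Livni. Agnostic learning by refuting. In \emph{Proc.\ ITCS}, 2018. arXiv:1709.03871.

\bibitem{MP} A.~Makur and Y.~Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans.\ Inform.\ Theory}, 64:5704--5725, 2018.

\bibitem{Mo} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans.\ Telecommunications}, 19:385--403, 2008.

\bibitem{NBW} M.~Neykov, S.~Balakrishnan and L.~Wasserman. Minimax optimal conditional independence testing. \emph{Ann.\ Statist.}, 49:2151--2177, 2021.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.

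\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc.\ SODA}, 2012.

\bibitem{Sc} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5:197--227, 1990.

\bibitem{SP} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann.\ Statist.}, 48:1514--1538, 2020.

\bibitem{Su} D.~J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

\bibitem{Va} S.~Vadhan. On learning vs.\ refutation. In \emph{Proc.\ COLT}, 2017.

\bibitem{Ya} Y.~Yang. Minimax nonparametric classification, Part I: rates of convergence. \emph{IEEE Trans.\ Inform.\ Theory}, 45:2271--2284, 1999.

\end{thebibliography}

\end{document}
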